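# Minimax rates over all sensitivity models for optimal regimes among compliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial of two active treatments where patients may take neither, the optimal regime among compliers is not identified. Analysts therefore add an untestable assumption and vary it. Guarantees for such analyses have been derived one assumption at a time. We determine the best rate that any untestable assumption allows. Suppose that the observed probabilities have smoothness $s$ in $d$ covariates. Let $\beta$ measure the rarity of covariate strata in which nearly everyone is an always-taker. Up to logarithmic factors, the smallest attainable regret is
$$n^{-1/2}+n^{-s(1+\beta)/(2s+d)}.$$
This rate is attained by models that can be placed arbitrarily close to any continuous rule chosen by the analyst. Without smoothness, no model and no procedure improves on a coin toss in the worst case. We also give a geometric criterion for a finite principal stratification problem to admit a root-$n$ sensitivity analysis.

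**Keywords:** instrumental variables, minimax regret, principal stratification, sensitivity analysis, weak instruments.

## 1. Introduction

When a trial compares one active treatment with a control, non-compliance does not prevent learning from randomization alone. Under monotonicity, complier effects are ratios of intention-to-treat contrasts (Angrist, Imbens and Rubin, 1996). The best regime in a class of finite VC dimension can then be learned with regret of order $n^{-1/2}$, without modelling the covariates (Kitagawa and Tetenov, 2018; see Cui and Tchetgen Tchetgen, 2021, for instrumental variable regimes).

With two active treatments and the option of taking neither, the complier stratum is not identified (Cheng and Small, 2006). Pham, Lynch, McKay and Ertefaie (2022) restore identification through a selection model. Their inference requires accurate nuisance estimates, and they leave the effect of weak instruments as an open problem. Related sensitivity analyses are given by Gilbert, Bosch and Hudgens (2003), Jiang, Yang and Ding (2022), Nguyen et al. (2024), Chen, Harhay and Li (2026), and Park, Lu and Yang (2026). Each studies particular assumptions. None shows whether a better assumption could recover the simplicity of the one-treatment trial.

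We answer this question by optimizing over the assumption as well as the estimator. Following Robins, Rotnitzky and Scharfstein (2000), we require only that the assumption identify the target and never contradict the observed law. We (1) find the optimal rate for the compliers' regime and value function, including its dependence on weak instruments; (2) attain it with a new family of locally linear models; (3) show that models specified separately at each covariate value must pay an additional price; and (4) extend the analysis to general finite principal stratification problems.

To our knowledge, lower bounds that hold simultaneously over all identifying assumptions are new in this literature. The problem differs from constructing bounds that *contain* the identified set, which is possible under misspecification (Ji, Lei and Spector, 2023). A sensitivity analysis must find a point *inside* that set.

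Several tools are borrowed. Random labelling of covariate cells is due to Robins and Ritov (1997). Moment matching comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and our use of Chebyshev extrapolation is close to Wu and Yang (2019). The rate $n^{-4s/(4s+d)}$ is familiar for individual smooth functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our weak-instrument condition has the form of the margin condition in Audibert and Tsybakov (2007).

## 2. Problem Setting

### 2.1 Notation

We observe $n$ independent patients with covariates $X\in[0,1]^d$, assignment $Z\in\{-1,1\}$, received treatment $A\in\{-1,0,1\}$ and outcome $Y\in\{0,1\}$. Here $A=0$ means that neither treatment was taken. As in the estimators of Pham et al., the outcomes of such patients are not used. Thus the record accompanying $X$ is $O=(Z,A,YI\{A\ne0\})$.

Potential treatments and outcomes are $A(z)$ and $Y(a)$. Compliers, labelled S4, have $A(z)=z$ for both $z$. Let $\mathcal D$ be a countable class of regimes $\pi:[0,1]^d\to\{-1,1\}$ that has finite VC dimension and contains both constant regimes. The compliers' value is
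$$\mathcal V(\pi)=E\{Y(\pi(X))\mid \mathrm{S4}\}.$$
This is the estimand defined by Pham et al. It averages over the covariate law of compliers, whereas their weighting formula uses the marginal covariate law.

We write $|\cdot|$ for the sum of absolute entries. Constants $c,C>0$ may change between lines and never depend on $n$ or on the observed law.

### 2.2 Identification assumptions

**Assumption 1** (Instrument). $Z$ is a fair coin independent of $X$ and all potential variables. Moreover, $A=A(Z)$, and $Y=Y(A)$ when $A\neq0$.

**Assumption 2** (Monotonicity). If $A(-z)=z$, then $A(z)=z$.

Assumption 2 leaves the six strata of Pham et al. Two are the always-takers of $-1$ and of $+1$. The other four are shown below.

| | $A(-1)=-1$ | $A(-1)=0$ |
|---|---|---|
| $A(1)=1$ | S4 | S6 |
| $A(1)=0$ | S5 | S3 |

We say that there is *no crossover* if there are no always-takers, as in their ENGAGE analysis.

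### 2.3 Preliminaries

For a patient who is not an always-taker, put $S_z=Y(z)$ if $A(z)=z$, and $S_z=*$ otherwise. Let $\mu_z(\cdot\mid x)$ be the sub-probability law of $S_z$ on these patients, given $X=x$. Define
$$W_z(y)=2zZ\,I\{A=z,Y=y\},\qquad W_z(*)=2I\{Z=z,A=0\}.$$
Assumptions 1 and 2 give $E(W\mid X=x)=\mu(x)$, where $\mu=(\mu_+,\mu_-)\in\mathbb R^6$.

The two margins have the same mass $m(x)$, the probability of not being an always-taker. A small $m(x)$ means that the instrument is weak at $x$ because most patients have already settled on a treatment. For any $q\in\mathbb R^6$, let $m(q)$ be half the sum of its entries.

The joint law of $(S_+,S_-)$ is a nonnegative $3\times3$ table $\gamma(x)$ with margins $\mu(x)$. Every such table is compatible with the data. Compliers occupy the block $\{0,1\}^2$, so the tables determine $\mathcal V$.

**Assumption 3** (The class $\mathcal P$). Fix $s>0$, $\beta\ge0$ and $H>3$.

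- (3A) The density of $X$ is unknown and lies in $[1/H,H]$.
- (3B) Each $P(O=o\mid X=x)$ has derivatives up to order $\lceil s\rceil-1$ bounded by $H$. Those of highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $H$.
- (3C) $E\{m(X)-\mu_+(*\mid X)-\mu_-(*\mid X)\}_+\ge1/H$.
- (3D) $P\{m(X)\le t\}\le Ht^\beta$ for all $t>0$.

By (3C), every compatible population has a complier share of at least $1/H$. Condition (3D) is vacuous when $\beta=0$. Without crossover it holds for every $\beta$.

**Definition.** A *sensitivity model* $\Gamma$ assigns to each $P\in\mathcal P$ a measurable field of tables $\gamma(x)$ with margins $\mu(x)$. It is *stratum-wise* if $\gamma(x)$ is a measurable function of $x$ and $P(O=\cdot\mid X=x)$.

Each value of a sensitivity parameter gives one such model. For example, let $\mathcal K_0$ be the set of pairs of probability vectors on $\{0,1,*\}$. A *coupling rule* $\Gamma_0$ assigns to each $p\in\mathcal K_0$ a table with margins $p$, and defines the stratum-wise model $\gamma=m\Gamma_0(\mu/m)$. Logistic selection models give continuous coupling rules once their intercepts are calibrated to a continuous choice of complier share. With both intercepts fixed in advance they are testable, because the two arms must imply the same share.

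Write $\mathcal V_\Gamma$ for the value implied by $\Gamma$. Its minimax regret and estimation error are
$$\mathcal R_n(\Gamma)=\inf_{\hat\pi\in\mathcal D}\sup_{P\in\mathcal P}E\Big\{\sup_{\pi\in\mathcal D}\mathcal V_\Gamma(\pi)-\mathcal V_\Gamma(\hat\pi)\Big\},$$
$$\mathcal E_n(\Gamma)=\inf_{\hat{\mathcal V}}\sup_{P\in\mathcal P}E\sup_{\pi\in\mathcal D}|\hat{\mathcal V}(\pi)-\mathcal V_\Gamma(\pi)|.$$
Procedures may be randomized. Maximizing an estimated value shows that $\mathcal R_n\le2\mathcal E_n$.

## 3. Methodology

### 3.1 The best rate over all sensitivity models

**Theorem 3.1.** Put $\rho=s/(2s+d)$, and let $H$ be sufficiently large in terms of $s,d,\beta$. The following hold for all large $n$.

(i) Every sensitivity model, even one chosen as a function of $n$, satisfies
$$2\mathcal E_n(\Gamma)\ge\mathcal R_n(\Gamma)\ge c\left\{n^{-1/2}+\left(\frac{n^{-\rho}}{\log^2n}\right)^{1+\beta}\right\}.$$
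The constant does not depend on $\Gamma$. The bound holds already over laws at which Assumptions 1 and 2 identify $\mathcal V$.

(ii) For every continuous coupling rule $\Gamma_0$ and every $\epsilon\in(0,1)$, there is a sensitivity model $\Gamma$, not depending on $n$, $\beta$ or $\mathcal D$, such that
$$|\gamma(x)-m(x)\Gamma_0\{\mu(x)/m(x)\}|\le\epsilon m(x)$$
whenever $m(x)>0$, and
$$\mathcal E_n(\Gamma)\le C\left\{n^{-1/2}+\left(\frac{\log n}{n}\right)^{\rho(1+\beta)}\right\}.$$
Here $C$ may depend on $\Gamma_0$ and $\epsilon$.

A root-$n$ sensitivity analysis therefore exists when $s\beta>d/2$ and does not exist when $s\beta<d/2$. If weak strata are unrestricted, no finite smoothness suffices. Choosing a single treatment for everyone then has the same rate exponent as estimating an entire regression function.

At the laws used in (i), the observed distribution determines the truth. The bound consequently applies to every procedure, including those of Pham et al. at any fixed or estimated sensitivity parameter. It also applies to estimating sharp bounds. It remains valid if the outcomes of untreated patients are recorded and obey an exclusion restriction, since they can all be set to zero.

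Some smoothness is indispensable even without crossover.

**Proposition 3.2.** If (3B) is dropped, then $\mathcal R_n(\Gamma)=1/2$ for every $n$ and every $\Gamma$. A coin toss between the two treatments is minimax.

### 3.2 Locally linear sensitivity analyses

Randomization makes every linear function of $\mu$ estimable without bias. No linear function produces a valid table for all margins, but one does so near any given margins. We choose this linear function from a smoothed version of $\mu$, using finer smoothing where $m$ is smaller.

*Step 1: local rules.* Section A constructs $\tau>0$ and a smooth, compactly supported matrix function $\Lambda$ on $\mathbb R^6$ with the following property. If $p\in\mathcal K_0$ and $|p-q|\le\tau$, then
$$\Lambda(q)p\ \text{ is a nonnegative table with margins }p,\qquad|\Lambda(q)p-\Gamma_0(p)|\le\epsilon.\tag{1}$$

*Step 2: the model.* For $j\ge0$, put $\lambda_j=4^{-j}$ and $h_j=1/\lceil\lambda_j^{-1/s}\rceil$. Let $\mu^j$ be the population least-squares fit of $W$ by polynomials of degree $\lceil s\rceil-1$ on each cube of the grid with mesh $h_j$. By (3A), this projection is bounded in supremum norm. It reproduces Taylor polynomials, so (3B) gives
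$$|\mu^j(x)-\mu(x)|\le C_0\lambda_j.\tag{2}$$

Fix $B\ge\max(3C_0/\tau,\,3C_0+2)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Define
$$G(q,q')=\chi\!\left(\frac{m(q)}B\right)\left\{1-\chi\!\left(\frac{m(q')}{4B}\right)\right\}\Lambda\!\left(\frac q{m(q)}\right),$$
with $G=0$ when $m(q)\le B$. The model is
$$\gamma(x)=\sum_{j\ge1}G_j(x)\mu(x),\qquad G_j=G(\mu^j/\lambda_j,\ \mu^{j-1}/\lambda_j).\tag{3}$$

*Step 3: estimation.* Let $J$ be the largest integer with $nh_J^d\lambda_J^2\ge C_1\log n$, for a sufficiently large $C_1$. On half of the sample, compute the least-squares estimates $\hat\mu^j$ and the corresponding $\hat G_j$ for $j\le J$. On the other half, estimate $T(g)=E\{g(X)\gamma(X)\}$ by the sample mean $\hat T(g)$ of
$$g(X)\sum_{j=1}^J\hat G_j(X)W.$$

The numerator and denominator of $\mathcal V_\Gamma(\pi)$ are sums of entries of $T(I\{\pi=1\})$ and $T(I\{\pi=-1\})$. Substitute $\hat T$, bound the denominator below by $1/H$, and clip the ratio to $[0,1]$. Choose $\hat\pi$ to maximize the result, to within $1/n$.

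### 3.3 Stratum-wise sensitivity analyses

Without crossover, Theorem 3.1 gives a root-$n$ analysis for every $s>0$. This requires borrowing from neighbouring covariate values when the assumption is formulated.

**Theorem 3.3.** Restrict $\mathcal P$ to laws with uniform $X$ and no crossover. For sufficiently large $H$,
$$\inf_{\Gamma\text{ stratum-wise}}\ \inf_{\hat{\mathcal V}}\ \sup_PE|\hat{\mathcal V}-\mathcal V_\Gamma(1)|\asymp n^{-1/2}+n^{-4s/(4s+d)},$$
where $1$ denotes the constant regime. The model $\gamma=\mu_+\otimes\mu_-$ attains this rate for every fixed regime.

The product model is the cross-world independence assumption of Hayden, Pauler and Schoenfeld (2005). Thus no stratum-wise model avoids the threshold $s=d/4$. Yet a model of the form (3), arbitrarily close to any continuous coupling rule, does avoid it.

## 4. Application to other principal stratification problems

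Let $O$ now take values in any finite set, and let $X$ be uniform. Suppose that the conditional law $p(x)$ of $O$ lies in a polytope $\mathcal K$. The target $\psi$ is the population mean of a function of finitely many latent types.

Linear programming gives sharp conditional bounds $L(p)\le U(p)$. Here $L$ is convex, $U$ is concave, and both are piecewise affine. A sensitivity model selects a number
$$\psi(p)\in\left[\int L\{p(x)\}dx,\ \int U\{p(x)\}dx\right].$$
A stratum-wise model has $\psi(p)=\int F\{x,p(x)\}dx$ with $L\le F\le U$.

Define
$$\kappa=\min_{\ell\text{ affine}}\ \max_{p\in\mathcal K}\ \operatorname{dist}\{\ell(p),[L(p),U(p)]\}.$$
Call $q\in\mathcal K$ *regular* if some affine function lies between $L$ and $U$ near $q$ in $\mathcal K$. Otherwise call it *singular*. Let $R_n$ be the minimax absolute error, minimized also over sensitivity models.

**Theorem 4.1.**

(a) Over all measurable $p(\cdot)$, we have $\kappa\le R_n\le\kappa+Cn^{-1/2}$.

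In the remaining parts, impose (3B) with sufficiently large $H$, and let $n$ be large.

(b) If every point is regular, then for each $s>0$ a fixed model attains error $Cn^{-1/2}$.

(c) If some point is singular, then
$$c\,n^{-s/(s+d)}/\log^2n\le R_n\le Cn^{-s/(2s+d)}.$$
If a singular point has strictly positive entries, the lower bound improves to $c\,n^{-s/(2s+d)}/\log^2n$.

(d) If $\kappa>0$ and $s<d/4$, every stratum-wise model has minimax error at least $c\,n^{-4s/(4s+d)}$.

Randomization alone therefore suffices exactly when $\kappa=0$. Arbitrarily little smoothness suffices exactly when every point is regular.

All three possibilities occur. With one active treatment, the numerator and denominator of the complier effect are identified affine functions, so $\kappa=0$. With two active treatments, an equal mixture of S3 and S4 can produce the same data as an equal mixture of S5 and S6. Each pure type is identified, so $\kappa>0$ for the complier share. Without crossover, every point is regular by Section A. The same holds for truncation by death without monotonicity. With crossover, these mixtures can be added in arbitrarily small amounts to a population of always-takers, which makes that population singular.

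## 5. Discussion

The need for smoothness in this problem cannot be removed by a better choice of untestable assumption. Any assumption that beats Theorem 3.1 must rule out some observed laws in $\mathcal P$. The theorem also identifies which weak instruments matter. Provided that the overall complier share is bounded below, strata dominated by never-takers leave the rate unchanged. Strata dominated by always-takers can slow it down.

Some questions remain. The bounds in Theorem 3.1 differ by logarithmic factors when $s\beta\le d/2$. Model (3) depends on $s$ and $H$, and we have not studied its numerical performance. Our lower bounds apply to any outcome model containing binary outcomes, but the upper bounds do not cover continuous outcomes. Finally, Theorem 4.1(c) does not determine the exponent in general when every singular point has a zero entry.

# Supplementary Material

We use the following consequence of symmetrization, Dudley's entropy bound and the polynomial covering bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). For a VC class of indicators $g$, fixed points $x_k$, and independent, centred, uniformly bounded variables $\xi_k$,
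$$E\sup_g\Big|\sum_{k=1}^Mg(x_k)\xi_k\Big|\le C\sqrt M.\tag{4}$$
We also use the corresponding $Cn^{-1/2}$ bound for empirical means. Total variation distance is denoted by TV.

## A. Three lemmas

**Lemma 1** (Patching). Let $\mathcal K\subset\mathbb R^N$ be compact, and let $S(p)$ be a convex subset of a Euclidean space for each $p\in\mathcal K$. Suppose that for each $q\in\mathcal K$ there is a linear map $\ell_q$ with $\ell_qp\in S(p)$ for all $p\in\mathcal K$ near $q$. Then there are $\tau>0$ and a smooth, compactly supported $\Lambda$ such that $\Lambda(q)p\in S(p)$ whenever $p\in\mathcal K$ and $|p-q|\le\tau$.

*Proof.* Cover $\mathcal K$ by finitely many balls with centres $q_i$ and radii $r_i$, such that $\ell_{q_i}$ is valid within distance $3r_i$ of $q_i$. Put $\tau=\min_i r_i/2$. Choose smooth $\zeta_i\ge0$, supported within distance $2r_i$ of $q_i$, that sum to one on the $\tau$-neighbourhood of $\mathcal K$. Set $\Lambda(q)=\sum_i\zeta_i(q)\ell_{q_i}$. When $|p-q|\le\tau$, every map with positive weight is valid at $p$. Convexity finishes the proof. ∎

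*Construction of (1).* Let $S(p)$ be the set of nonnegative tables with margins $p$ that lie within $\epsilon$ of $\Gamma_0(p)$. At $q=(u,v)$, put
$$\gamma_0=(1-\epsilon/4)\Gamma_0(q)+(\epsilon/4)\,u\otimes v,$$
$$\ell_q(u',v')=\gamma_0+(u'-u)\otimes v+u\otimes(v'-v).$$
This table has margins $(u',v')$. Its $(i,k)$ entry is $u_i'v_k\ge0$ if $u_i=0$, and $u_iv_k'\ge0$ if $v_k=0$. Every other entry is positive near $q$.

Also $|\gamma_0-\Gamma_0(q)|\le\epsilon/2$, so continuity gives $\ell_qp\in S(p)$ near $q$. An affine map on $\mathcal K_0$ is the restriction of a linear map, because $m=1$ there. Lemma 1 now gives (1).

**Lemma 2** (Extrapolation). For an integer $D\ge1$ and $0<\sigma\le1/4$, there is a finitely supported signed measure $\omega$ on $[\sigma,1]$ with
$$\int d\omega=1,\qquad\int t^l\,d\omega=0\quad(1\le l\le D),\qquad\|\omega\|\le e^{3D\sqrt\sigma}.$$
Here $\|\omega\|$ is the total mass of $|\omega|$.

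*Proof.* Take the $D+1$ extremal points of the degree-$D$ Chebyshev polynomial $T_D$, transferred to $[\sigma,1]$. Give each point the value at zero of its Lagrange basis polynomial. Then $\int f\,d\omega=f(0)$ for every polynomial $f$ of degree at most $D$. Both the weights and the Chebyshev values alternate in sign. Hence
$$\|\omega\|=T_D\!\left(\frac{1+\sigma}{1-\sigma}\right)\le\left(\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\right)^D\le e^{3D\sqrt\sigma}.\qquad∎$$

**Lemma 3** (Matching moments). Let $X$ be uniform, and let $Q_1,\dots,Q_M$ be disjoint cubes. On $Q_k$, let $O$ have conditional law $p_{v_k}(\cdot\mid x)$, affine in a vector $v_k$. Elsewhere its law is fixed. Draw the $v_k$ independently from one of two finitely supported priors whose moments agree through order $D$. Suppose that a reference law $\bar p$ satisfies
$$n\int_{Q_k}\sum_o\frac{\{p_v(o\mid x)-\bar p(o\mid x)\}^2}{\bar p(o\mid x)}\,dx\le D/8$$
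for every $k$ and every $v$ in either support, with $0/0=0$. Then the two mixture laws of the sample have $\mathrm{TV}\le Me^{-D/2}$.

*Proof.* Condition on which cube contains each observation. These labels have the same law under both priors, and the cubes are conditionally independent.

In a cube with $N$ observations, put $u_v=p_v/\bar p-1$. This has mean zero under the reference law in that cube. Let $\nu$ be the difference of the priors. Expanding the product and using orthogonality gives
$$\Big\|\int\prod_{i=1}^N\{1+u_v(X_i,O_i)\}\,d\nu\Big\|_2^2=\sum_l\binom Nl\Big\|\int u_v^{\otimes l}d\nu\Big\|_2^2\le4\sum_{l>D}\binom Nl\sup_v\|u_v\|_2^{2l}.$$
The conditional TV distance is at most half the norm on the left. Moreover, $E\binom Nl\le\{n\operatorname{vol}(Q_k)\}^l/l!$. By Jensen's inequality, the expected distance in this cube is at most
$$\Big\{\sum_{l>D}(D/8)^l/l!\Big\}^{1/2}\le e^{-D/2}.$$
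Sum over the cubes. ∎

## B. Proofs of Theorem 3.1(i) and Proposition 3.2

### B.1 Proof of Theorem 3.1(i)

For the $n^{-1/2}$ term, let everyone comply. Give $Y(1)$ mean $1/2$ and $Y(-1)$ mean $1/2\pm n^{-1/2}/4$, independently of $X$. The two sample laws have TV distance bounded away from one and opposite optimal treatments. Their expected regrets sum to at least $cn^{-1/2}$.

This proves the claim when $s\beta>d/2$. Assume from now on that $s\beta\le d/2$.

*The laws.* Put
$$h=n^{-1/(2s+d)},\qquad\delta=h^s,\qquad D=\lceil6\log n\rceil,\qquad\sigma=D^{-2}.$$
Let $R$ be the largest multiple of $h$ not exceeding $(\sigma\delta)^{\beta/d}/2$. Divide $[0,R]^d$ into $M=(R/h)^d$ cubes. Since $s\beta\le d/2$, the number $M$ grows at least as a positive power of $n$. Also $M\le n$ and $R^d\asymp(\sigma\delta)^\beta$.

Choose smooth functions $\varphi$ and $\tilde\varphi$, compactly supported in the open unit cube. Require $0\le\varphi\le1/2$, $\varphi\not\equiv0$, $0\le\tilde\varphi\le1$, and $\tilde\varphi=1$ on the support of $\varphi$. Write $\varphi_k,\tilde\varphi_k$ for their copies rescaled to cube $k$, and put
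$$\Phi=\sum_k\varphi_k,\qquad m_0(x)=\frac1{4d}\sum_{i=1}^d(x_i-R)_+^s.$$

Let $X$ be uniform. Given $t_k\in[\sigma,1]$ and $y_k\in\{0,1\}$, define, for $y=0,1$,
$$\mu_-(y)=\tfrac12\Big\{m_0+\delta\Big(1-\sum_k\tilde\varphi_k\Big)\Big\}+\delta\sum_kt_k\tilde\varphi_kI\{y=y_k\},\qquad\mu_-(*)=0.$$
With $m=\mu_-(0)+\mu_-(1)$, set
$$\mu_+(*)=r=\sigma\delta\Phi,\qquad\mu_+(0)=\mu_+(1)=(m-r)/2.$$
Divide the remaining mass $1-m$ equally among the two always-taker strata and their two outcomes.

For large $n$, we have $m_0+\sigma\delta\le m\le1/2$ and $r\le\sigma\delta/2$. These are therefore valid laws, with compliers at every $x$.

Condition (3B) holds because $\delta=h^s$. Condition (3C) holds because $\int(m-r)\ge\int m_0\ge c$. For (3D), the set $\{m\le t\}$ is empty when $t<\sigma\delta$. When $\sigma\delta\le t\le1$, its volume is at most
$$\{R+(4dt)^{1/s}\}^d\le Ct^\beta.$$
Thus all these laws belong to $\mathcal P$ for sufficiently large $H$.

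*The value is identified.* Since $\mu_-(*)=0$, strata S3 and S6 are empty. Stratum S5 has mass $r$, and compliers have mass $m-r$. Wherever $r>0$ in cube $k$, the measure $\mu_-$ is concentrated at $y_k$. Hence every member of S5 there has $Y(-1)=y_k$.

Writing $g_\pi=I\{\pi=-1\}$ and $\eta=\int(m-r)\le1$, every sensitivity model therefore gives
$$\mathcal V(\pi)=\frac12+\frac1\eta\int g_\pi\Delta\,dx,\qquad\Delta=\delta\sum_k\Big(y_k-\frac12\Big)(t_k\tilde\varphi_k-\sigma\varphi_k).\tag{5}$$

*The priors.* Take $\omega$ from Lemma 2, so $\|\omega\|\le e^3$. Under the prior $\Pi_\pm$, draw the $t_k$ independently from $|\omega|/\|\omega\|$ and set
$$2y_k-1=\pm\operatorname{sign}\omega(\{t_k\}).$$
Then
$$E_\pm(2y_k-1)=\pm1/\|\omega\|,\qquad E_\pm\{(2y_k-1)t_k^l\}=0\quad(1\le l\le D).\tag{6}$$

The observed law in cube $k$ is affine in $v_k=(t_k(1-y_k),\,t_ky_k)$. The product of its two coordinates is zero. By (6), all its moments through order $D$ agree under the two priors.

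Use $v=(1/2,1/2)$ as the reference in Lemma 3. The probabilities of records with $A=0$ do not depend on $v$. All other probabilities are at least $1/16$ and vary by $O(\delta)$. The left side of the lemma's condition is therefore at most $Cnh^d\delta^2=C$. The two mixtures have $\mathrm{TV}\le n^{-2}$.

*The regret.* Equations (5) and (6) give
$$E_\pm\Delta=\mp\theta\Phi,\qquad\theta=\frac{\sigma\delta}{2\|\omega\|}.$$
Under either prior, let $S=\sup_\pi|\int g_\pi(\Delta-E\Delta)|$. Write the integral in local coordinates within each cube, apply (4) at each fixed local coordinate, and integrate. This gives
$$ES\le C\delta h^d\sqrt M=C\delta R^dM^{-1/2}=o(\theta R^d).$$

Under $\Pi_+$, comparison with the constant regime $1$ gives regret at least $\theta\int g_{\hat\pi}\Phi-S$. Under $\Pi_-$, comparison with $-1$ gives regret at least $\theta\int(1-g_{\hat\pi})\Phi-2S$. The two Bayes regrets therefore sum to at least
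$$\theta(1-\mathrm{TV})\int\Phi-o(\theta R^d)\ge c(\sigma\delta)^{1+\beta}.$$
This is the required bound. ∎

### B.2 Proof of Proposition 3.2

Let $X$ be uniform, and divide its range into $M$ equal cubes. Independently assign to each cube one of three equally likely types:

- S4 with $Y(1)=1$ and $Y(-1)=0$;
- S6 with $Y(1)=0$;
- S5 with $Y(-1)=1$.

This defines one prior. Define the other by reversing all outcomes. Each realized law has $m=1$ and identifies its tables, since both margins are point masses. Under either prior, the averaged margins are uniform on $\{0,1,*\}$. The sample laws thus agree unless two observations share a cube, so $\mathrm{TV}\le n^2/M$.

Let $M\to\infty$. The complier share tends to $1/3$, so the prior probability of violating (3C) tends to zero and such laws may be discarded. By (4), the two regrets approach $P\{\pi(X)=-1\}$ and $P\{\pi(X)=1\}$, uniformly over $\mathcal D$. Their average tends to $1/2$.

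Conversely, for any population and regime,
$$\mathcal V(\pi)-\tfrac12\{\mathcal V(1)+\mathcal V(-1)\}=\tfrac12E\{Y(\pi(X))-Y(-\pi(X))\mid\mathrm{S4}\}\le\tfrac12.\qquad∎$$

## C. Proof of Theorem 3.1(ii)

*Validity of the model.* Put $\chi_j=\chi\{m(\mu^j)/(B\lambda_j)\}$. By (2) and the choice of $B$, we have $\chi_0=0$. If $\chi_{j-1}>0$, then
$$m(\mu^j)>(4B-5C_0)\lambda_j\ge2B\lambda_j,$$
so $\chi_j=1$. Hence the scalar weight in $G_j$ is
$$\chi_j(1-\chi_{j-1})=\chi_j-\chi_{j-1}\ge0.$$
These weights sum to one wherever $m(x)>0$.

If $\chi_j>0$, then (2) and $|\mu|=2m$ give
$$\left|\frac{\mu^j}{m(\mu^j)}-\frac\mu m\right|\le\frac{3C_0}B\le\tau.$$
By (1), formula (3) is a convex combination of nonnegative tables with margins $\mu$, each within $\epsilon m$ of $m\Gamma_0(\mu/m)$. Where $m=0$, both $\mu$ and $\gamma$ vanish. This proves validity and the approximation claim.

*First-stage estimates.* In a cube $Q$ at level $j$, let $b(x)$ be the vector of monomials in rescaled coordinates. Let $P_n$ denote averaging over the first half of the sample. Put
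$$\Sigma=h_j^{-d}E(I_Qbb^\top),\qquad\hat\Sigma=h_j^{-d}P_n(I_Qbb^\top),\qquad\xi=h_j^{-d}P_n\{I_Qb(W-\mu^j)^\top\}.$$
The eigenvalues of $\Sigma$ are bounded above and away from zero. Also $E\xi=0$ and
$$E|\xi|^2+E|\hat\Sigma-\Sigma|^2\le C/(nh_j^d).$$

Fix a small $c_2>0$. Let $\Omega$ be the event that $|\xi|$ and $|\hat\Sigma-\Sigma|$ are at most $c_2\lambda_j$ in every cube at every level $0\le j\le J$. Bernstein's inequality and a union bound give $P(\Omega^c)\le1/n$ when $C_1$ is large. Since the estimated values are clipped, $\Omega^c$ contributes at most $1/n$ to their error.

On $\Omega$, we have $d_j:=\hat\mu^j-\mu^j=\xi^\top\hat\Sigma^{-1}b$ and $|d_j|\le\lambda_j$. Define its linear part by $e_j=\xi^\top\Sigma^{-1}b$. Cauchy–Schwarz gives, uniformly in $x$,
$$E\big[I_\Omega\{|d_j(x)|^2+|d_j(x)-e_j(x)|\}\big]\le C/(nh_j^d).\tag{7}$$

*Localization.* Put $E_j=\{x:\lambda_j\le m(x)\le12B\lambda_j\}$. If $G(q,q')\neq0$, then $m(q)>B$ and $m(q')<8B$. Together with (2), this shows that $G_j$ vanishes outside $E_j$. On $\Omega$, so does $\hat G_j$.

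Each $x$ belongs to a bounded number of the sets $E_j$, and $P(E_j)\le C\lambda_j^\beta$. We bound $\sup_g|\hat T(g)-T(g)|$ over the indicators $g=I\{\pi=\pm1\}$ in four parts.

*1. Omitted levels.* The terms with $j>J$ have total mass at most
$$E[m(X)I\{m(X)\le12B\lambda_J\}]\le C\lambda_J^{1+\beta}.$$

*2. The second sample.* On $\Omega$, the function $\sum_{j\le J}\hat G_j$ is uniformly bounded. Conditionally on the first sample, the empirical mean contributes at most $Cn^{-1/2}$, uniformly over $g$.

*3. The nonlinear remainder.* The first two derivatives of $G$ are bounded, because $\Lambda$ has compact support and $m(q)\ge B$ wherever $G$ is nonzero. On $E_j$ we have $|\mu|\le C\lambda_j$. Taylor's theorem therefore gives, on $\Omega$,
$$(\hat G_j-G_j)\mu=B_jd_j+B_j'd_{j-1}+O\{\lambda_j^{-1}(|d_j|^2+|d_{j-1}|^2)\}I_{E_j}.$$
Here $B_j$ and $B_j'$ are deterministic, uniformly bounded linear maps supported on $E_j$.

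By (7), the remainder and the cost of replacing each $d_j$ by $e_j$ have total expected integral at most
$$C\sum_{j\le J}\frac{\lambda_j^{\beta-1}}{nh_j^d}\le\frac Cn\sum_{j\le J}\lambda_j^{\beta-1-d/s}\le C\left(\frac Jn+\lambda_J^{1+\beta}\right).$$
The last step uses $n\lambda_J^{2+d/s}\ge c\log n$.

*4. The linear terms.* Write $Q(X)$ for the level-$j$ cube containing $X$. We have $\int gB_je_j\,dP_X=P_nf_g$, where
$$f_g=h_j^{-d}\int_{Q(X)}g(x)B_j(x)\{W-\mu^j(X)\}\,b(X)^\top\Sigma^{-1}b(x)\,dP_X(x).$$
This function has mean zero, and $f_0=0$. By Cauchy–Schwarz,
$$|f_g-f_{g'}|^2\le Ch_j^{-d}\int_{Q(X)\cap E_j}|g-g'|^2\,dP_X.$$
The empirical $L^2$ distance between $f_g$ and $f_{g'}$ is thus bounded by the $L^2$ distance between $g$ and $g'$ under a random measure of expected mass at most $CP(E_j)$.

The VC covering bound holds for every measure. Symmetrization, Dudley's bound and Jensen's inequality yield
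$$E\sup_g|P_nf_g|\le C\{P(E_j)/n\}^{1/2}.$$
The term $B_j'e_{j-1}$ is treated in the same way. If $\beta>0$, summing over $j$ gives $Cn^{-1/2}$. If $\beta=0$, it gives at most $CJn^{-1/2}\le C\lambda_J$.

Since $\lambda_J\asymp(\log n/n)^\rho$ and $J=O(\log n)$, the four parts sum to the stated rate. By (3C), forming the ratio changes the bound only by a constant factor. ∎

## D. Proof of Theorem 4.1

The functions $L-\ell$ and $\ell-U$ are convex, so $\kappa$ is determined by the vertices $p_i$ of $\mathcal K$. If $\kappa>0$, linear programming duality gives probability vectors $\alpha,\alpha'$ with
$$\sum_i\alpha_ip_i=\sum_i\alpha_i'p_i,\qquad\sum_i\alpha_iL(p_i)-\sum_i\alpha_i'U(p_i)=2\kappa.\tag{8}$$

Estimators may be clipped to $[\min L,\max U]$. For any two finitely supported priors, adding the inequalities $|\hat\psi-\psi|\ge\psi-\hat\psi$ and $|\hat\psi-\psi|\ge\hat\psi-\psi$ gives
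$$2R_n\ge E_+\!\int L\{p(x)\}dx-E_-\!\int U\{p(x)\}dx-C\,\mathrm{TV}.\tag{9}$$

**Part (a).** Let $\ell$ attain $\kappa$, and let $F(p)$ be the point of $[L(p),U(p)]$ nearest to $\ell(p)$. Applying $\ell$ to the empirical law of $O$ estimates $\int F\{p(x)\}dx$ with error at most $\kappa+Cn^{-1/2}$.

For the lower bound, assume $\kappa>0$. Assign independent vertices to $M$ equal cubes, using $\alpha$ under one prior and $\alpha'$ under the other. By (8), $\mathrm{TV}\le n^2/M$. Apply (9) and let $M\to\infty$.

**Part (b).** Apply Lemma 1 with $S(p)=[L(p),U(p)]$. Choose a fixed grid so fine that every admissible $p(\cdot)$ oscillates by at most $\tau$ on each cube. If $\bar p_Q$ is its mean on cube $Q$, then
$$\psi(p)=\sum_Q\int_Q\Lambda(\bar p_Q)p(x)\,dx=\sum_Q\operatorname{vol}(Q)\Lambda(\bar p_Q)\bar p_Q$$
lies in the identified interval. It is a Lipschitz function of finitely many probabilities. Substituting empirical frequencies gives error $Cn^{-1/2}$.

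**Part (c).** For the upper bound, select $F=L$, which is Lipschitz. Estimate $p(\cdot)$ by piecewise polynomial projection at mesh of order $n^{-1/(2s+d)}$, and project each fitted vector onto $\mathcal K$. The integrated error is at most $Cn^{-s/(2s+d)}$.

For the lower bound, let $p_0$ be singular. Then $L(p_0)=U(p_0)$, since otherwise a constant would separate the bounds locally. Subtract this common value.

Intersect $\mathcal K$ with a box around $p_0$ so small that $L$ and $U$ are linear along segments starting at $p_0$. This polytope has a positive gap $\kappa'$. Apply (8) to its vertices $p_0+v_i$.

Take $D=\lceil6\log n\rceil$, $\sigma=c_0D^{-2}$, and $\omega=\omega^+-\omega^-$ from Lemma 2. By choosing the constant $c_0$ small, we can make $\|\omega^-\|=(\|\omega\|-1)/2$ as small as needed. Put $N=\int t^{-1}d|\omega|\le2/\sigma$.

Define two priors on $v=tv_i$ by the probability weights
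$$\frac{\alpha_i\,d\omega^+(t)+\alpha_i'\,d\omega^-(t)}{Nt},\qquad\frac{\alpha_i\,d\omega^-(t)+\alpha_i'\,d\omega^+(t)}{Nt}.$$
Their moments of order $l\ge1$ differ by
$$N^{-1}\sum_i(\alpha_i-\alpha_i')v_i^{\otimes l}\int t^{l-1}d\omega.$$
This vanishes for $l=1$ by (8), and for $2\le l\le D$ by Lemma 2. Furthermore,
$$E_+L(p_0+v)-E_-U(p_0+v)\ge\frac{2\kappa'\|\omega^+\|-C\|\omega^-\|}N\ge c\sigma.$$

Divide $[0,1]^d$ into cubes of side $h$, and put $\delta=h^s$. On cube $k$, use $p(x)=p_0+\delta\varphi_k(x)v$, with an independent draw of $v$. These laws lie in $\mathcal K$ and satisfy (3B). The gap between the expected bounds in (9) is at least $c\sigma\delta$.

For the reference law in Lemma 3, replace $v$ by the average $\bar v$ of the $v_i$. A coordinate with $p_0(o)>0$ contributes at most $C\delta^2$ to the integrand. If $p_0(o)=0$, all $v_i(o)$ are nonnegative and $|v(o)-\bar v(o)|\le C\bar v(o)$. That coordinate contributes at most $C\delta$.

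Lemma 3 therefore applies with $h\asymp n^{-1/(s+d)}$. If $p_0$ is strictly positive, it applies with $h\asymp n^{-1/(2s+d)}$. In both cases $\mathrm{TV}\le Cn^{-2}$, and (9) proves the claim.

**Part (d).** Work in the affine hull of $\mathcal K$, and discard coordinates that vanish identically. Divide $[0,1]^d$ into cubes of side $h$, and put $\delta=h^s$ and $\Phi=\sum_k\varphi_k$. We first show that every stratum-wise model has curvature, with constants independent of the model.

Fix a smooth density $\zeta$ compactly supported in the relative interior of $\mathcal K$. For a small fixed $\vartheta>0$, define
$$\tilde F(x,q)=\int F\{x,(1-\vartheta)q+\vartheta w\}\zeta(w)\,dw,\qquad\bar F(q)=\frac{\int\Phi^2(x)\tilde F(x,q)\,dx}{\int\Phi^2}.$$
These functions are defined on a fixed neighbourhood of $\mathcal K$. Their first three derivatives in $q$ are bounded independently of $F$.

Since $L$ and $U$ are Lipschitz, we can choose $\vartheta$ so that $L-\kappa/4\le\bar F\le U+\kappa/4$ on $\mathcal K$. A sufficiently small Hessian would put $\bar F$ within $\kappa/4$ of an affine function, contradicting the definition of $\kappa$. Hence $|\partial_v^2\bar F(q)|\ge c$ for some $q\in\mathcal K$ and unit direction $v$.

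For $p_0=(1-\vartheta)q+\vartheta w$ and $v'=(1-\vartheta)v$, put
$$\mathcal G(w)=\int\left\{\tfrac12F(x,p_0+\delta\Phi v')+\tfrac12F(x,p_0-\delta\Phi v')-F(x,p_0)\right\}dx.$$
Taylor's theorem applied to $\tilde F$ gives
$$\int\mathcal G(w)\zeta(w)\,dw=\tfrac12\delta^2\,\partial_v^2\bar F(q)\int\Phi^2+O(\delta^3).$$
Thus $|\mathcal G(w)|\ge c\delta^2$ for some $w$ in the support of $\zeta$. The corresponding $p_0$ stays a fixed distance from the relative boundary, so its entries are bounded below.

Compare $p\equiv p_0$ with $p=p_0+\delta\sum_k\xi_k\varphi_kv'$, where the $\xi_k$ are independent fair signs. The mean targets differ by $\mathcal G(w)$. Under the mixture, the target has variance at most $Ch^d=o(\delta^4)$, because $s<d/4$.

The second moment of the likelihood ratio is
$$E\Big(1+a\sum_k\xi_k\xi_k'\Big)^n\le\exp(Cn^2h^d\delta^4),$$
where $\xi'$ is an independent copy and $0\le a\le Ch^d\delta^2$. Taking $h$ to be a sufficiently small multiple of $n^{-2/(4s+d)}$, with $1/h$ rounded up to an integer, gives $\mathrm{TV}\le1/4$. The target concentrates by Chebyshev's inequality, so the testing bound gives error at least $c\delta^2\asymp n^{-4s/(4s+d)}$. ∎

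## E. Proof of Theorem 3.3

*Lower bound.* The $n^{-1/2}$ bound follows by varying the mean of $Y(1)$ in a population of compliers. For $s<d/4$, restrict to
$$\mu_+=(1-u,u,0),\qquad\mu_-=(w,0,1-w),\qquad(u,w)\in[0,1]\times[1/2,1].$$
The complier share is $\int w$, which a sample mean estimates with error $Cn^{-1/2}$. The numerator of $\mathcal V(1)$ has conditional bounds
$$L=(u+w-1)_+,\qquad U=\min(u,w).$$
Both equal zero when $u=0$, and both equal $w$ when $u=1$. No affine function does this, so $\kappa>0$.

Theorem 4.1(d) bounds the error for the numerator. Multiplying an estimator of $\mathcal V(1)$, clipped to $[0,1]$, by the estimated share transfers that bound to the value.

*Upper bound.* Under the product model, the numerator and denominator are finite sums of integrals
$$\int g(x)\,\mu_+(y\mid x)\,\mu_-(y'\mid x)\,dx,$$
with known indicators $g$. Let $K$ be the kernel of orthogonal projection in $L^2(g\,dx)$ onto piecewise polynomials of degree $\lceil s\rceil-1$ at mesh $h$. Its rank is at most $Ch^{-d}$. Use
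$$\frac1{n(n-1)}\sum_{i\ne j}g(X_i)g(X_j)W_{+,i}(y)K(X_i,X_j)W_{-,j}(y').$$
By orthogonality, the absolute bias is that of the inner product of two projection residuals, and is at most $Ch^{2s}$.

Projection contracts the $L^2$ norm, and the squared $L^2$ norm of $K$ equals its rank. The Hoeffding decomposition therefore bounds the variance by $C(n^{-1}+h^{-d}n^{-2})$. Take $h\asymp n^{-2/(4s+d)}$ and form the ratio as in Step 3. ∎
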